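# How far orthogonal changes of basis can tighten a $Z$-eigenvalue inclusion theorem for tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $Z$-eigenvalues of a tensor are orthogonally invariant, but the bound in [J. Zhao, A new $Z$-eigenvalue inclusion theorem for tensors, arXiv:1705.05187] is not. We split a symmetric tensor of fixed order $m\ge3$ and large dimension $n$ into $k$ summands, and apply that bound to each summand in its own orthonormal basis. For weakly symmetric nonnegative tensors, one basis gives a bound within a factor $150\,n^{m/2-1}$ of the $Z$-spectral radius, and no number of bases improves this order. For general symmetric tensors, the optimal worst-case factor has order $n^{m-3/2}/\sqrt{\log 2k}$ when $k\le cn^{m-2}$ and order $n^{m-2}$ when $k\ge Cn^{m-2}$, with constants depending on $m$. The proof shows that every symmetric tensor is a sum of $O(n^{m-2})$ orthogonally decomposable tensors of no larger $Z$-spectral radius.

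## 1. Introduction

Let $m\ge3$, $n\ge2$ and $N=\{1,\dots,n\}$. We write $\mathbb R^{[m,n]}$ for the space of real tensors $\mathcal A=(a_{i_1\cdots i_m})$ with indices in $N$, and put
$$\mathcal A(x^1,\dots,x^m)=\sum a_{i_1\cdots i_m}x^1_{i_1}\cdots x^m_{i_m},\qquad \mathcal Ax^m=\mathcal A(x,\dots,x),\qquad (\mathcal Ax^{m-1})_i=\mathcal A(e_i,x,\dots,x).$$
A tensor is *symmetric* if permuting indices leaves its entries unchanged, and *weakly symmetric* [3] if $\nabla(\mathcal Ax^m)=m\mathcal Ax^{m-1}$. The tensor of absolute values is $|\mathcal A|$, the sum of its entries is $\|\mathcal A\|_1$, and the Frobenius norm is $\|\mathcal A\|_F$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line.

A real $\lambda$ is a *$Z$-eigenvalue* [1, 2] if $\mathcal Ax^{m-1}=\lambda x$ for some real unit vector $x$. These numbers form the set $\sigma(\mathcal A)$, and their largest modulus is the $Z$-spectral radius $\varrho(\mathcal A)$. For symmetric $\mathcal A$, Lagrange multipliers and Banach's theorem [4] give
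$$\varrho(\mathcal A)=\max_{\|x\|=1}|\mathcal Ax^m|=\max_{\|x^1\|=\dots=\|x^m\|=1}|\mathcal A(x^1,\dots,x^m)|.\tag{1}$$

Geršgorin-type theorems locate $\sigma(\mathcal A)$ by sums such as
$$R_i(\mathcal A)=\sum_{i_2,\dots,i_m\in N}|a_{ii_2\cdots i_m}|,\qquad P_i^j(\mathcal A)=\sum_{i_2,\dots,i_m\in N\setminus\{j\}}|a_{ii_2\cdots i_m}|.$$
The basic result is due to Wang, Zhou and Caccetta, and Zhao sharpened it.

**Theorem 1.1** ([5, Theorem 3.1]). *If $\mathcal A\in\mathbb R^{[m,n]}$ and $\lambda\in\sigma(\mathcal A)$, then $|\lambda|\le R(\mathcal A):=\max_iR_i(\mathcal A)$.*

**Theorem 1.2** ([6, Theorems 2.1 and 3.1]). *If $\mathcal A\in\mathbb R^{[m,n]}$ and $\lambda\in\sigma(\mathcal A)$, then*
$$|\lambda|\le\Omega_{\max}(\mathcal A):=\max_{i\ne j}\min\{R_i,\Delta_{i,j}\},$$
*where*
$$\Delta_{i,j}=\tfrac12\Big(P_i^j+P_j^i+\sqrt{(P_i^j-P_j^i)^2+4(R_i-P_i^j)(R_j-P_j^i)}\Big).$$

In [6] this bound is stated for weakly symmetric nonnegative tensors, but it is read off from an inclusion set valid for all real tensors. We have omitted a term $\min\{P_i^j,P_j^i\}$, which is redundant because $\min\{R_i,\Delta_{i,j}\}\ge P_i^j$.

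Further bounds, such as those in [7, 8], are also computed in the given basis. For $H$-eigenvalues one can optimize over diagonal similarities, which leads to the minimal Geršgorin set [9]. For $Z$-eigenvalues the natural group is the orthogonal group, and for symmetric matrices it makes Theorem 1.1 exact. Since $\varrho$ is a norm by (1), one may also split a tensor into $k$ summands and choose a basis for each. Call the best bound obtained in this way $\Omega_k(\mathcal A)$.

Our aim is to find the worst-case value of $\Omega_k/\varrho$. For fixed $m\ge3$ and large $n$, its order is as follows.

| Tensors | Number of bases | Order of $\sup\Omega_k/\varrho$ |
|---|---|---|
| weakly symmetric nonnegative | any $k\ge1$ | $n^{m/2-1}$ |
| symmetric | $1\le k\le cn^{m-2}$ | $n^{m-3/2}/\sqrt{\log2k}$ |
| symmetric | $k\ge Cn^{m-2}$ | $n^{m-2}$ |

In the given basis, $\Omega_{\max}/\varrho$ reaches the orders $n^{(m-1)/2}$ and $n^{m-3/2}$ on the two classes. Thus a factor $\sqrt n$ can be gained on both. It takes one basis on the first class and about $n^{m-2}$ bases on the second.

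The closest earlier results that we know concern norm ratios. Every tensor is a sum of $n^{m-1}$ rank-one tensors of no larger spectral norm, namely its fibres, and Li, Nakatsukasa, Soma and Uschmajew [10] study the sharpness of the resulting estimates. Theorem 4.3 shows that, in the symmetric case, this order of terms can be arranged into only $O(n^{m-2})$ orthonormal systems. Cao, He, Li and Wang [11] found the order of the extreme ratio of $\varrho$ to $\|\cdot\|_F$ for symmetric and for symmetric nonnegative tensors. Our lower bounds for unrestricted $k$ use examples of that kind. Ahmadi and Hall [12] used changes of basis to strengthen diagonal dominance of Gram matrices.

The lower bounds are specific to the Geršgorin approach. Semidefinite relaxations attain the factors $O(n^{m/4-1/2})$ and $O(n^{m/2-1})$ on the two classes [13], so the table shows that no choice of bases lets Theorem 1.2 match them in the worst case.

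## 2. A $Z$-eigenvalue inclusion theorem with several bases

In this section we define $\Omega_k$ and compare it with the bounds above. The symmetrization of a weakly symmetric tensor has the same map $x\mapsto\mathcal Ax^{m-1}$, and hence the same $Z$-eigenvalues. In the nonnegative case it also has the same $R_i$ and $P_i^j$, since these are the components of that map at $\mathbf 1$ and $\mathbf 1-e_j$. We therefore always replace a weakly symmetric tensor by its symmetrization.

For an orthogonal matrix $Q$ with rows $q_1,\dots,q_n$, let $Q\mathcal A$ be the tensor with entries $\mathcal A(q_{i_1},\dots,q_{i_m})$. This action preserves $\varrho$ and the Frobenius inner product. Define
$$\Omega_k(\mathcal A)=\inf\Big\{\sum_{p=1}^k\Omega_{\max}(Q_p\mathcal A_p):\ \mathcal A=\sum_{p=1}^k\mathcal A_p,\ \ \mathcal A_p\text{ symmetric},\ \ Q_p\text{ orthogonal}\Big\}.$$

**Theorem 2.1.** *Let $\mathcal A$ be symmetric. Then $\sigma(\mathcal A)\subseteq[-\Omega_k(\mathcal A),\Omega_k(\mathcal A)]$ and $\Omega_{k+1}(\mathcal A)\le\Omega_k(\mathcal A)\le\Omega_{\max}(\mathcal A)$.*

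**Proof.** By (1) and Theorem 1.2, $\varrho(\mathcal A)\le\sum_p\varrho(Q_p\mathcal A_p)\le\sum_p\Omega_{\max}(Q_p\mathcal A_p)$. The other inequalities hold because zero summands and identity matrices are allowed. ∎

We next compare $\Omega_{\max}$ with the row sums.

**Theorem 2.2.** *Every $\mathcal B\in\mathbb R^{[m,n]}$ satisfies $\big(1-\frac{m-1}{n-1}\big)R(\mathcal B)\le\Omega_{\max}(\mathcal B)\le R(\mathcal B)$. If $n\ge2m-1$, then*
$$\Omega_{\max}(\mathcal B)\ge\frac{\|\mathcal B\|_1}{2n},\tag{2}$$
*and every nonzero symmetric $\mathcal A$ satisfies, for all $k$,*
$$\Omega_k(\mathcal A)\ge\frac{\|\mathcal A\|_F^2}{2n\,\varrho(\mathcal A)}.\tag{3}$$

**Proof.** The upper bound is immediate. Choose $i$ with $R_i=R(\mathcal B)$. An entry of row $i$ is counted in $R_i-P_i^j$ for at most $m-1$ indices $j$. Hence some $j\ne i$ has $R_i-P_i^j\le\frac{m-1}{n-1}R_i$. Since $\Omega_{\max}\ge P_i^j$, the lower bound and (2) follow.

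By (1), the entries of $Q_p\mathcal A$ have modulus at most $\varrho(\mathcal A)$. So any splitting satisfies
$$\|\mathcal A\|_F^2=\sum_p\langle Q_p\mathcal A,Q_p\mathcal A_p\rangle\le\varrho(\mathcal A)\sum_p\|Q_p\mathcal A_p\|_1,$$
and (2) gives (3). ∎

**Remark 1.** The proofs of Theorems 1.1 and 1.2 use only that the moduli of an eigenvector form a nonzero $x\in[0,1]^n$ with $|\lambda|x\le|\mathcal B|x^{m-1}$. For symmetric $\mathcal B$, any bound on $|\lambda|$ deduced from these facts alone is at least $\tau=\|\mathcal B\|_1/(mn)$.

To see this, repeatedly delete an index whose absolute row sum in the remaining principal subtensor is below $\tau$. Each deletion removes less than $m\tau$ from $\|\mathcal B\|_1$, so some indices survive. Their indicator vector satisfies $\tau x\le|\mathcal B|x^{m-1}$. Consequently Theorems 3.3(ii) and 4.5 below hold, with other constants, for every such refinement of $\Omega_{\max}$, however many indices it examines.

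## 3. Bounds of optimal order for weakly symmetric nonnegative tensors

We construct a basis that spreads each heavy row over many indices without making other rows heavy. Its building block is the following matrix.

**Lemma 3.1.** *For $h\ge1$ there is an orthogonal matrix $G$ of order $2^{h+1}-1$ whose first column has $2^h$ entries equal to $2^{-h/2}$ and all others zero. Its other columns have absolute sum at most $3$, and its rows have absolute sum at most $7/2$.*

**Proof.** Partition the indices into $S_0=\{1\},S_1,\dots,S_h$ with $|S_r|=2^r$, and let $u_r=2^{-r/2}\mathbf 1_{S_r}$, with subscripts modulo $h+1$. Let $Gu_r=u_{r-1}$, and let $G$ fix the orthogonal complement of these vectors. Then $Ge_1=u_h$, and for $j\in S_r$,
$$Ge_j=e_j+2^{-r/2}(u_{r-1}-u_r),\qquad G^Te_j=e_j+2^{-r/2}(u_{r+1}-u_r).$$
Since $\|u_r\|_1=2^{r/2}$ for $0\le r\le h$, the first vector has absolute sum at most $2+2^{-1/2}$ when $r\ge1$. The second always has absolute sum at most $2+\sqrt2$. ∎

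**Theorem 3.2.** *For every symmetric $\mathcal A\in\mathbb R^{[m,n]}$ there is an orthogonal $Q$ with*
$$R(Q\mathcal A)\le150\,n^{m/2-1}\varrho(|\mathcal A|).$$

**Proof.** We may assume $\varrho(|\mathcal A|)=1$. The proof has two parts.

*Step I: weights.* Put $\delta=n/m$ and fix $U\subseteq N$ with $|U|=\lfloor\delta/8\rfloor$. Let $w^0$ equal $3$ on $U$ and $1$ elsewhere, so that $\|w^0\|^2\le n+\delta$. On the compact set $\{w\ge w^0:\|w\|^2\le\|w^0\|^2+\delta\}$ we have
$$|\mathcal A|w^m\le(n+2\delta)^{m/2}<\mathrm e\,n^{m/2}.$$
Let $w$ maximize on this set the function
$$\Phi(w)=|\mathcal A|w^m-\frac{\mathrm e\,n^{m/2}}{\delta}\big(\|w\|^2-\|w^0\|^2\big).$$
We have $\Phi(w^0)\ge0$, while $\Phi<0$ wherever the norm constraint is tight. Thus every coordinate of $w$ can be increased within the set, and $\nabla\Phi(w)\le0$. That is,
$$|\mathcal A|w^{m-1}\le2\mathrm e\,n^{m/2-1}w.\tag{4}$$

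*Step II: the basis.* Let $H=\{j:w_j\ge6\}$. For $j\in H$ choose $h_j\ge1$ with $18\cdot2^{h_j}\le w_j^2<36\cdot2^{h_j}$. Then
$$\sum_{j\in H}(2^{h_j+1}-1)\le\sum_{j\in H}\frac{w_j^2-9}{9}\le\frac\delta9.$$
The left side is an integer, so it is at most $|U|$. We can therefore assign to the indices $j\in H$ pairwise disjoint sets $U_j\subseteq U\setminus H$ with $|U_j|=2^{h_j+1}-2$.

Let $Q=(q_{ij})$ act on each $\{j\}\cup U_j$ by the matrix of Lemma 3.1, with $j$ as first index, and as the identity elsewhere. Since $w\ge3$ on $U$ and $w<6$ outside $H$,
$$\sum_i|q_{ij}|\le w_j\quad(j\in N),\qquad\sum_j|q_{ij}|w_j\le6+\tfrac72\cdot6=27\quad(i\in N).$$
Together with (4), these give
$$R_i(Q\mathcal A)\le\sum_j|q_{ij}|\,(|\mathcal A|w^{m-1})_j\le54\mathrm e\,n^{m/2-1}<150\,n^{m/2-1}.\qquad∎$$

**Theorem 3.3.**

(i) *Every weakly symmetric nonnegative $\mathcal A\in\mathbb R^{[m,n]}$ satisfies $\Omega_1(\mathcal A)\le150\,n^{m/2-1}\varrho(\mathcal A)$. For even $m$, the number $150$ cannot be replaced by one smaller than $1$.*

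(ii) *If $n\ge2m-1$, some nonzero symmetric nonnegative $\mathcal A$ satisfies $\Omega_k(\mathcal A)\ge c\,n^{m/2-1}\varrho(\mathcal A)$ for all $k$.*

(iii) *If $n\ge2m-1$, some nonzero symmetric nonnegative $\mathcal A$ satisfies $\Omega_{\max}(\mathcal A)\ge c\,n^{(m-1)/2}\varrho(\mathcal A)$.*

**Proof.** (i) The inequality follows from Theorems 2.2 and 3.2. For even $m$ take $\mathcal Ax^m=(x^Tx)^{m/2}$. This tensor is orthogonally invariant, and it has $\varrho=1$ and $R_i=\Delta_{i,j}=n^{m/2-1}$.

(ii) Let $d=\lfloor\sqrt{n/m}\rfloor$. Arrange $md^2$ of the variables into $d\times d$ matrices $X_1,\dots,X_m$, and take $\mathcal Ax^m=\operatorname{tr}(X_1\cdots X_m)$; compare the unfolded identity tensors of [11]. There are $d^m$ monomials, all multilinear, so $\|\mathcal A\|_F^2=d^m/m!$. Also
$$|\mathcal Ax^m|\le\prod_r\|X_r\|_F\le m^{-m/2}\|x\|^m.$$
Hence (3) gives $\Omega_k/\varrho\ge d^m/(2n)$.

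(iii) Take $\mathcal Ax^m=x_1(x_2+\dots+x_n)^{m-1}$. Then $R_1=(n-1)^{m-1}/m$ and $\varrho\le(n-1)^{(m-1)/2}$. Apply Theorem 2.2. ∎

## 4. A threshold in the number of bases for symmetric tensors

We now allow entries of both signs, and identify symmetric tensors with forms of degree $m$. A form has *cost at most $t$* if, after an orthogonal change of its variables, all its row sums $R_i$ are at most $t$. Note that $R_i$ is at most the sum of the absolute coefficients of the monomials containing the $i$th variable.

A form $\sum_i\lambda_i\langle u_i,x\rangle^m$ with orthonormal $u_i$ is called orthogonally decomposable, or *odeco* [14]. Its *size* $\max_i|\lambda_i|$ equals its $Z$-spectral radius and bounds its cost. If forms in pairwise disjoint sets of variables all have cost at most $t$, or are all odeco of size at most $t$, then the same is true of their sum.

Both upper bounds use one partition of the entries. For $0\le l\le L=\lfloor\log_2n\rfloor$ put $b_l=n/2^l$. The *blocks* of level $l$ are the sets $N\cap((s-1)b_l,sb_l]$ for $1\le s\le2^l$. Each has between $b_l/2$ and $2b_l$ elements. A *box* of level $l$ is a product $B_1\times\dots\times B_m$ of such blocks, called its sides. It is *separated* if some block occurs exactly once among its sides.

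**Lemma 4.1.** *The set $N^m$ can be partitioned into boxes so that each box of level less than $L$ is separated. Moreover, the boxes of level $l$ can be coloured with at most $C2^{l(m-3)}$ colours so that distinct boxes of one colour share no side. In particular, there are at most $C2^{l(m-2)}$ boxes of level $l$.*

**Proof.** Starting from $N^m$, divide each nonseparated box of level less than $L$ into $2^m$ boxes of the next level. A nonseparated box has at most $\lfloor m/2\rfloor\le m-2$ distinct sides.

Suppose that a given block $B$ of level $l$ is a side of a final box. The parent box has the parent of $B$ as a side, and at most $m-3$ other distinct sides. So $B$ is a side of at most $C2^{l(m-3)}$ final boxes, and greedy colouring applies. Each colour has at most $2^l$ boxes. ∎

Let $\mathcal A$ be symmetric with $\varrho(\mathcal A)=1$, and consider a box of level $l$. Put $b=b_l$, $d=|B_m|$ and $y=(x_j)_{j\in B_m}$. For $I=(i_1,\dots,i_{m-1})\in B_1\times\dots\times B_{m-1}$, put $x_I=x_{i_1}\cdots x_{i_{m-1}}$ and $v_I=(a_{Ij})_{j\in B_m}$. The box contributes
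$$f=\sum_Ix_I\langle v_I,y\rangle$$
to $\mathcal Ax^m$. If the box is separated, we may assume by symmetry that $B_m$ is disjoint from the other sides.

By (1), fixing $m-1$ arguments of $\mathcal A$ at unit vectors leaves a vector of norm at most $1$. Hence
$$\|v_I\|\le1,\qquad\sum_I\langle v_I,y\rangle^2\le(2b)^{m-2}\|y\|^2,\tag{5}$$
where for the second inequality we sum first over $i_{m-1}$. The same argument on $N^m$ with $y=e_i$, followed by the Cauchy–Schwarz inequality, gives
$$R(\mathcal A)\le n^{m-3/2}\varrho(\mathcal A).\tag{6}$$

We also need a bounded version of the known fact [15] that a real matrix is a combination of a few orthogonal matrices.

**Lemma 4.2.** *A real square matrix of norm at most $1$ equals $\sum_{\nu=1}^6\alpha_\nu U_\nu$ with orthogonal $U_\nu$ and $|\alpha_\nu|\le1$.*

**Proof.** By the singular value decomposition, we may take the matrix diagonal with entries in $[0,1]$. Let $Z=\operatorname{diag}(1,-1)$, and let $T_\phi$ be the plane rotation through $\phi$. Each $2\times2$ diagonal block can be written as
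$$(\cos\phi)\,\mathrm{Id}+(\cos\psi)Z=\tfrac12(T_\phi+T_{-\phi}+T_\psi Z+T_{-\psi}Z).$$
Direct sums settle even order. For odd order $d$, append the entries $1,-1,1,-1$ to the four matrices. Then restore the last diagonal entry $s$ by adding $\frac s2\mathrm{Id}+\frac s2(2e_de_d^T-\mathrm{Id})$. ∎

The next proof uses the theorem of Marcus, Spielman and Srivastava [16, Corollary 1.5] in the following form. *If $r$ is a positive integer and finitely many vectors satisfy $\|z_I\|^2\le\delta$ and $\sum z_Iz_I^T\preceq r\,\mathrm{Id}$, then they can be partitioned into $r$ classes, each with $\sum z_Iz_I^T\preceq(1+\sqrt\delta)^2\mathrm{Id}$.* The statement in [16] assumes equality in the hypothesis, which is arranged by adding short vectors.

**Theorem 4.3.** *Every symmetric $\mathcal A\in\mathbb R^{[m,n]}$ is a sum of at most $Cn^{m-2}$ odeco tensors, each of size at most $\varrho(\mathcal A)$. Consequently,*
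$$\Omega_k(\mathcal A)\le Cn^{m-2}\varrho(\mathcal A)\qquad\text{for }k\ge Cn^{m-2}.$$

**Proof.** Let $\varrho(\mathcal A)=1$. We claim that, for each box of Lemma 4.1, $f$ is a sum of at most $Cb^{m-2}$ odeco forms of size at most $C$ in the variables of the box. We use the polarization identity
$$t_1\cdots t_m=\frac1{2^mm!}\sum_{\epsilon\in\{\pm1\}^m}\epsilon_1\cdots\epsilon_m(\epsilon_1t_1+\dots+\epsilon_mt_m)^m.\tag{7}$$

*Case I: the box is not separated.* Its level is $L$, so its sides have at most two elements. Thus $f$ has at most $2^m$ terms, with coefficients in $[-1,1]$. Apply (7) to each term. A multiple of a power of a linear form is odeco, so the claim holds.

*Case II: the box is separated.* Put
$$z_I=(e_{i_1},\dots,e_{i_{m-1}},v_I)\in\mathbb R^{B_1}\oplus\dots\oplus\mathbb R^{B_m}.$$
Then $\|z_I\|^2\le m$. For $w=(w^1,\dots,w^m)$, (5) gives
$$\sum_I\langle z_I,w\rangle^2\le m\sum_I\Big(\sum_{p<m}(w^p_{i_p})^2+\langle v_I,w^m\rangle^2\Big)\le m(2b)^{m-2}\|w\|^2.$$
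So the tuples $I$ can be partitioned into $\lceil m(2b)^{m-2}\rceil$ classes, each with $\sum z_Iz_I^T\preceq4m\,\mathrm{Id}$.

Within a class, $\sum v_Iv_I^T\preceq4m\,\mathrm{Id}$, and each index occurs at most $4m$ times in each position. Hence the class has at most $8mb\le16md$ tuples, and each shares an index with at most $4m^3$ others. By greedy colouring and further cutting, it splits into at most $C$ groups $J$ such that $|J|\le d$ and distinct tuples of $J$ share no index.

For such a group, form the $d\times d$ matrix with columns $v_I$, $I\in J$, padded by zero columns. Its norm is at most $2\sqrt m$. By Lemma 4.2, $\sum_{I\in J}x_I\langle v_I,y\rangle$ is a combination, with coefficients of modulus at most $2\sqrt m$, of six forms
$$\sum_{I\in J}x_I\langle u_I,y\rangle,\qquad(u_I)_{I\in J}\text{ orthonormal in }\mathbb R^{B_m}.$$
Apply (7) to each term. For fixed $\epsilon$, the vectors
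$$\epsilon_1e_{i_1}+\dots+\epsilon_{m-1}e_{i_{m-1}}+\epsilon_mu_I\in\mathbb R^n\qquad(I\in J)$$
have norm at most $m$. They are pairwise orthogonal, because the tuples are disjoint from each other and from $B_m$. So each $\epsilon$ contributes one odeco form of size at most $C$, and the claim follows.

Finally, number the odeco forms of each box, padding with zeros, and add those with the same number over all boxes of one level and colour. These boxes have disjoint variables. We obtain at most
$$\sum_lC2^{l(m-3)}b_l^{m-2}=Cn^{m-2}\sum_l2^{-l}\le Cn^{m-2}$$
odeco forms of size at most $C$. Dividing each into $\lceil C\rceil$ equal parts makes the sizes at most $1$. ∎

With fewer bases, a logarithmic gain is still possible. We use two facts about Gaussian variables.

- If $\gamma,\gamma'$ are jointly Gaussian and standard with correlation $\rho$, then $|\operatorname{Cov}(F(\gamma),F(\gamma'))|\le|\rho|\operatorname{Var}F(\gamma)$ for bounded measurable $F$ (Gebelein [17]).
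- A $d\times d$ matrix of independent standard Gaussians has norm above $3\sqrt d$ with probability at most $\mathrm e^{-d/2}$ [18].

**Theorem 4.4.** *For every symmetric $\mathcal A\in\mathbb R^{[m,n]}$ and $1\le k\le n^m$,*
$$\Omega_k(\mathcal A)\le\frac{Cn^{m-3/2}}{\sqrt{\log2k}}\,\varrho(\mathcal A).$$

**Proof.** Let $\varrho(\mathcal A)=1$. By (6), we may assume that $k$ exceeds a large constant depending on $m$. Put $\theta=k^{-1/(9m)}$ and $\kappa=\lceil\theta^{-3}\rceil$. Then $\theta$ is small and $n\ge\theta^{-9}$. For a standard Gaussian $\gamma$, define $t$ by $\Pr(\gamma>t)=\theta$, and put $\mu=\mathbb E\,\gamma\mathbf 1_{\{\gamma>t\}}$. We have $t\ge\sqrt{\log(1/\theta)}\ge1$ and $\mu\ge t\theta$.

*Step I: approximating one box.* Take a box of Lemma 4.1 with $2^l\le1/\theta$. Then $b\ge\theta^{-8}$, so $l<L$ and the box is separated. It has at most $M=(2b)^{m-1}$ tuples $I$. For a standard Gaussian vector $g\in\mathbb R^{B_m}$, put
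$$\varphi_I(g)=\|v_I\|\,\mathbf 1_{\{\langle g,v_I\rangle>t\|v_I\|\}},\qquad\Lambda(g)=\sum_I\varphi_I(g).$$
Then $\mathbb E\,\varphi_I(g)g=\mu v_I$ and $\mathbb E\Lambda\le\theta M$. Gebelein's inequality, the Cauchy–Schwarz inequality and (5) give
$$\operatorname{Var}\Lambda\le\theta\sum_{I,I'}|\langle v_I,v_{I'}\rangle|\le\theta M^2/\sqrt{2b}.$$
Hence $\Pr(\Lambda>2\theta M)\le1/(\theta\sqrt{2b})\le\theta^3$.

Let $\psi_I=\varphi_I\mathbf 1_{\{\Lambda\le2\theta M\}}$. Take independent copies $g_{sj}$ of $g$, for $1\le s\le\kappa$ and $1\le j\le d$, and set
$$\hat v_I=\frac1{\kappa d\mu}\sum_{s,j}\psi_I(g_{sj})g_{sj}.$$
For a unit vector $u$, the Cauchy–Schwarz inequality gives $|\mathbb E(\varphi_I-\psi_I)\langle g,u\rangle|\le\theta^{3/2}$. Therefore
$$\|\mathbb E\hat v_I-v_I\|^2\le\frac{\theta^3}{\mu^2}\le\theta,\qquad\mathbb E\|\hat v_I-\mathbb E\hat v_I\|^2\le\frac{\mathbb E\|g\|^2}{\kappa d\mu^2}\le\theta.$$
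By Markov's inequality, with probability at least $1/2$,
$$\sum_I\|v_I-\hat v_I\|^2\le4\theta M.\tag{8}$$

We impose two more conditions: each matrix $G_s=(g_{s1},\dots,g_{sd})$ has norm at most $3\sqrt d$, and for each $I$ and $s$ at most $2\theta d$ indices $j$ have $\varphi_I(g_{sj})\ne0$. By the Gaussian norm bound and Chernoff's inequality, these fail with probability at most $\kappa(\mathrm e^{-d/2}+M\mathrm e^{-\theta d/3})$. This is less than $1/2$, because $d\ge b/2$, $\theta\ge b^{-1/8}$ and $b$ is large. Fix vectors satisfying both conditions and (8).

*Step II: the cost of the approximation.* By Lemma 4.2, $G_s=3\sqrt d\sum_\nu\alpha_{s\nu}U_{s\nu}$. So $\sum_Ix_I\langle\hat v_I,y\rangle$ is the sum of the $6\kappa$ forms
$$\frac{3\alpha_{s\nu}}{\kappa\sqrt d\,\mu}\sum_{I,j}\psi_I(g_{sj})\,x_I\,y'_j,\qquad y'=U_{s\nu}^Ty.$$
In the inner sum, the coefficients of the terms containing $y'_j$ total at most $2\theta M$. Those of the terms containing $x_i$ total at most $2\theta d\cdot m(2b)^{m-2}$. Each form thus has cost at most $Cb^{m-3/2}/(\kappa t)$.

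Add these forms over boxes of one level and colour, as in Theorem 4.3. The levels with $2^l\le1/\theta$ yield at most $C\theta^{-m-1}$ forms, of total cost at most
$$\frac Ct\sum_l2^{l(m-3)}b_l^{m-3/2}\le\frac{Cn^{m-3/2}}t.$$

*Step III: the remainder.* What remains is the form of a tensor $\mathcal E$ with fibres $v_I-\hat v_I$ in the treated boxes and $v_I$ in the others. By (5), (8) and Lemma 4.1,
$$\|\mathcal E\|_F^2\le Cn^{m-1}\Big(\theta\sum_l2^{-l}+\sum_{2^l>1/\theta}2^{-l}\Big)\le C\theta n^{m-1}.$$
Its symmetrization $\bar{\mathcal E}$ satisfies $\varrho(|\bar{\mathcal E}|)\le\|\bar{\mathcal E}\|_F\le\|\mathcal E\|_F$. By Theorem 3.2, it has cost at most $C\sqrt\theta\,n^{m-3/2}$.

We have used at most $Ck^{(m+1)/(9m)}+1\le k$ forms. Both $1/t$ and $\sqrt\theta$ are at most $C/\sqrt{\log2k}$, which proves the theorem. ∎

We now show that a single tensor makes both upper bounds sharp. The proof combines Maurey's sampling argument [19] with the Milnor–Thom–Warren bound [20, Theorem 6.2.1]: *if $D\ge v\ge2$, then $D$ real polynomials of degree at most $m$ in $v$ variables have at most $(50mD/v)^v$ sign patterns in $\{-1,0,1\}^D$.* The square root of a logarithm arises as it does for polytopes with few vertices [21]; here the bases may also depend on the tensor.

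**Theorem 4.5.** *For all $n\ge n_0(m)$ there is a nonzero symmetric $\mathcal A\in\mathbb R^{[m,n]}$, with entries in $\{0,\pm1\}$, such that $\Omega_k(\mathcal A)\ge cn^{m-2}\varrho(\mathcal A)$ for all $k$, and*
$$\Omega_k(\mathcal A)\ge\frac{cn^{m-3/2}}{\sqrt{\log2k}}\,\varrho(\mathcal A)\qquad\text{for }1\le k\le cn^{m-2}.$$

**Proof.** Let $D=\binom nm$, and let $\xi\in\{\pm1\}^D$ be indexed by the $m$-subsets of $N$. Let $\mathcal A_\xi$ have entry $\xi_S$ at each ordering of $S$, and zero at tuples with a repeated index.

*Step I: a small spectral radius.* For unit vectors $x^1,\dots,x^m$ we have $\mathcal A_\xi(x^1,\dots,x^m)=\sum_S\xi_S\beta_S$ with $\sum\beta_S^2\le m!$. The unit sphere has a $1/(2m)$-net of at most $(5m)^n$ points. The multilinear maximum in (1) is at most twice the maximum over $m$-tuples from this net. By Hoeffding's inequality and a union bound, at least $2^{D-1}$ choices of $\xi$ satisfy
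$$\varrho(\mathcal A_\xi)\le C\sqrt n.\tag{9}$$
Since $\|\mathcal A_\xi\|_F^2=m!\,D$, the first assertion holds for all of them by (3).

*Step II: sampling a splitting.* Fix $k\le cn^{m-2}$ and put $s=\lfloor\eta D/\log2k\rfloor$, where $\eta=\eta(m)>0$ is small. For large $n$ we have $s\ge\eta D/(2\log2k)$. Call $\xi$ *$k$-cheap* if some splitting $\mathcal A_\xi=\sum_{p\le k}\mathcal A_p$ and some orthogonal $Q_p$ satisfy
$$W:=\sum_p\|Q_p\mathcal A_p\|_1\le\sqrt{sD/10}.$$
In that case $\mathcal A_\xi/W$ is a convex combination of the $2kn^m$ tensors $\pm q_{p,i_1}\otimes\dots\otimes q_{p,i_m}$, where $q_{p,i}$ is the $i$th row of $Q_p$. Each has Frobenius norm $1$. Sampling $s$ of them independently and computing the variance, we find a sum $\mathcal T$ of $s$ such tensors with
$$\|\mathcal A_\xi-(W/s)\mathcal T\|_F^2\le W^2/s\le D/10.$$
So the signs of the $D$ entries of $\mathcal T$ with increasing indices differ from $\xi$ in at most $D/10$ places.

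*Step III: counting.* The number of multisets of $s$ labels $(\pm,p,i_1,\dots,i_m)$ is at most
$$\big(\mathrm e(1+2kn^m/s)\big)^s\le(Ck^2/\eta)^{\eta D/\log2k}\le2^{D/8},$$
provided $\eta$ is small enough. For a fixed multiset, the $D$ entries of $\mathcal T$ are polynomials of degree at most $m$ in the $v=kn^2$ entries of $Q_1,\dots,Q_k$. Since $v/D\le cm^m$, they have at most $(50mD/v)^v\le2^{D/8}$ sign patterns when $c$ is small enough. Each pattern is within distance $D/10$ of at most $\sum_{j\le D/10}\binom Dj\le2^{D/2}$ vectors $\xi$.

Hence at most $2^{3D/4}$ vectors are $k$-cheap. For large $n$ we have $n^{m-2}2^{3D/4}<2^{D-1}$, so some $\xi$ satisfies (9) and is not $k$-cheap for any $k\le cn^{m-2}$. By (2),
$$\Omega_k(\mathcal A_\xi)\ge\frac{\sqrt{sD/10}}{2n}\ge\frac{cn^{m-1}}{\sqrt{\log2k}}.$$
Combining this with (9) completes the proof. ∎

**Remark 2.** Theorems 3.3 and 4.3–4.5 establish the table in Section 1. Theorem 4.3 is optimal in two senses. By Theorem 4.5, the total size of the summands cannot be of smaller order. Nor can their number, even with unrestricted sizes: an odeco tensor is a polynomial function of at most $n^2+n$ parameters, while the symmetric tensors form a space of dimension $\binom{n+m-1}m$.

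We end with two examples in which the bases can be written down.

**Example 4.1.** The tensor of [6, Example 3.1] has $\Omega_{\max}\approx4.3971$. Its form is
$$\tfrac13(x_1+x_2)^4+\big(\tfrac16x_1^4+\tfrac83x_2^4\big),$$
a sum of two odeco forms of sizes $4/3$ and $8/3$. Hence $\Omega_2\le4$.

**Example 4.2.** Let $m=3$, $n=200$ and $\mathcal Ax^3=x_1\,x^Tx$, so that $\varrho(\mathcal A)=1$. For $j\ne1$ we have $R_1=202/3$, $R_j=2/3$, $P_1^j=67$ and $P_j^1=0$. Theorems 1.1 and 1.2 give
$$R(\mathcal A)\approx67.3333,\qquad\Omega_{\max}(\mathcal A)\approx67.0033.$$
Choose $Q$ so that $u=Qe_1$ has $100$ entries equal to $1/10$. Then $R_i(Q\mathcal A)=(200u_i+20)/3$, and so
$$\Omega_1(\mathcal A)\le40/3\approx13.3333.$$

## 5. Conclusions

For fixed $m\ge3$ and large $n$, we have found how far splittings and orthogonal changes of basis can improve the bound of [6] in the worst case. For weakly symmetric nonnegative tensors, one basis reaches the optimal order $n^{m/2-1}$. For symmetric tensors, $k\le cn^{m-2}$ bases gain only a factor of order $\sqrt{\log2k}$, while $Cn^{m-2}$ bases reach the optimal order $n^{m-2}$. We have not determined the behaviour for $cn^{m-2}<k<Cn^{m-2}$, and we make no claim about the complexity of computing $\Omega_k$.
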